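# Online Learning with ℓ₁ and Nuclear Norm Regularizers: Minimax Dynamic Regret under Slow Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner tracks the minimizer of $f_k+g$, where $f_k$ is smooth and strongly convex with condition number at most $\kappa$, and $g$ is a fixed $\ell_1$ or nuclear norm regularizer. The only feedback is one gradient of $f_k$ at the action played. If the minimizer moves by at most $\sigma$ per round and the gradient errors are $O(\sigma)$, inexact proximal online gradient descent has dynamic regret $O(K\sigma)$ over $K$ rounds. We determine the minimax regret up to constants, in fixed dimension, for small known $\sigma$ and $K\ge1/\sigma$. For the $\ell_1$ norm on $\mathbb R^n$, $n\ge2$, it has a phase transition at $\kappa_n=(\sqrt n+1)/(\sqrt n-1)$. Against an adversary that sees the current action, the regret per round is of order $\sigma^2$, $\sigma^{4/3}$ or $\sigma$ according as $\kappa$ is below, at or above $\kappa_n$. Against an oblivious adversary, randomization gives the optimal orders $\sigma^2$, $\sigma^{3/2}$ and $\sigma^{4/3}$. For the nuclear norm on matrices with at least three rows and columns, the order is $\sigma^{4/3}$ when $\kappa=1$. For every $\kappa>1$ it is $\sigma$ against the first adversary and $\sigma^{6/5}$ against the second.

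## I. Introduction

Many tracking problems in signal processing combine a time-varying data fitting term with a regularizer that promotes sparsity or low rank. Dixit, Bedi, Tripathi and Rajawat [1] studied such problems as a game in which the learner observes one inexact gradient at each action. For inexact proximal online gradient descent (IP-OGD), they gave the dynamic regret bound $O(1+W_K+E_K)$. Here $W_K$ is the path length of the minimizers and $E_K$ is the cumulative gradient error. When the drift and the error are of order $\sigma$ in each round, this amounts to a regret of order $\sigma$ per round.

Without a regularizer, the same tracking accuracy would cost only $\sigma^2$ per round. The difference comes from the kinks of the regularizer: an action that misses a zero of the minimizer pays a first-order price. In sparse and low-rank problems, however, the regularizer is fixed and its kinks are known. A learner could therefore round uncertain components to zero, at a second-order price.

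This paper determines how much can be gained in this way, or in any other. The difficulty is that the gradient is observed only at the action. Rounding moves the action away from the minimizer and makes the next observation less informative. Whether the learner can escape this loop depends sharply on the condition number.

### A. Related work and contributions

Path length bounds originate in [2]. For smooth and strongly convex losses, the bound $O(1+W_K)$ was proved in [3] and extended to composite losses in [1]. Later work covers inexact proximal steps [4], analyses through semidefinite programs [5], and non-smooth data terms [6]. In the present setting, these bounds are no better than $O(K\sigma)$.

Squared path length bounds, which give $O(K\sigma^2)$, appear in [7], [8]. They require differentiable losses with small gradients at the minimizers. The optimality results in [9], [10] concern losses without strong convexity. The optimal rate for strongly convex losses in [11] is for arbitrary comparators and becomes $\tilde O(K\sigma^{2/3})$ here. To our knowledge, no earlier work improves the order $K\sigma$ for a fixed $\ell_1$ or nuclear norm when only the minimizer varies slowly, or identifies when that order is optimal.

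We use several existing ideas. Locating a minimizer in a ball from one gradient underlies geometric descent [12]. Reading information about the support from such a ball is the principle of safe screening [13]. The Steiner point potential is taken from nested convex body chasing [14]. Buying information at random times is familiar from label efficient prediction [15], and Lemma 6 uses the Davis–Kahan perturbation argument [16].

The contributions are (a) the matching upper and lower bounds in Table I, including the exact threshold $\kappa_n$; (b) a proof that tuning the constant step size of IP-OGD within its usual range cannot improve the order $K\sigma$; and (c) a proof that the transitions disappear if the gradient may be requested away from the action.

**Table I.** Dynamic regret per round under the assumptions of Sec. III-A. The first row is an upper bound and the others are minimax rates.

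| Reference | Regularizer | Condition number | Reactive adversary | Oblivious adversary |
|---|---|---|---|---|
| [1], [4] | Lipschitz | any | $O(\sigma)$ | $O(\sigma)$ |
| Theorem 1 | $\ell_1$ | $\kappa<\kappa_n$ | $\Theta(\sigma^2)$ | $\Theta(\sigma^2)$ |
| Theorem 1 | $\ell_1$ | $\kappa=\kappa_n$ | $\Theta(\sigma^{4/3})$ | $\Theta(\sigma^{3/2})$ |
| Theorem 1 | $\ell_1$ | $\kappa>\kappa_n$ | $\Theta(\sigma)$ | $\Theta(\sigma^{4/3})$ |
| Theorem 2 | nuclear | $\kappa=1$ | $\Theta(\sigma^{4/3})$ | $\Theta(\sigma^{4/3})$ |
| Theorem 2 | nuclear | $\kappa>1$ | $\Theta(\sigma)$ | $\Theta(\sigma^{6/5})$ |

**Notations:** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathcal B$ for its closed unit ball, and $\|\cdot\|_\star$ for the nuclear norm. The $j$th entry of $x$ is $[x]_j$, and $x_J$ is $x$ with the entries outside $J$ set to zero. The standard unit vectors are $u_j$, and $\mathbf 1$ is the all-one vector. The operator $\mathcal T_\tau$ sets to zero the entries (for the $\ell_1$ norm) or singular values (for the nuclear norm) of magnitude at most $\tau$.

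## II. Problem Formulation

Fix $\lambda>0$. The action space $\mathcal X$, of dimension $d$, and the regularizer are one of the following:

- $\mathcal X=\mathbb R^n$ with $n\ge2$, and $g=\lambda\|\cdot\|_1$;
- $\mathcal X=\mathbb R^{n\times n'}$ with $3\le n\le n'$, and $g=\lambda\|\cdot\|_\star$.

In round $k$, the learner plays $x_k\in\mathcal X$, incurs the loss $h_k(x_k)$ with $h_k=f_k+g$, and observes $\tilde\nabla f_k(x_k)=\nabla f_k(x_k)+e_k$. With $z_k:=\arg\min h_k$, the dynamic regret is
$$\mathbf{Reg}_K=\sum_{k=1}^K\,[h_k(x_k)-h_k(z_k)].$$
The IP-OGD algorithm is $x_{k+1}=\operatorname{prox}_{\alpha g}(x_k-\alpha\tilde\nabla f_k(x_k))$.

A *reactive* adversary chooses $(f_k,e_k)$ after seeing $x_k$, as in the game of [1]. An *oblivious* adversary fixes the whole sequence in advance. Let $\mathcal R_K^{\rm re}$ and $\mathcal R_K^{\rm ob}$ be the corresponding minimax values of $\mathbb E[\mathbf{Reg}_K]$ over randomized learners. Clearly $\mathcal R_K^{\rm ob}\le\mathcal R_K^{\rm re}$.

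All our upper bounds on $\mathcal R_K^{\rm re}$ use deterministic learners. Since such a learner can be simulated in advance, the reactive rates are also the optimal rates of deterministic learners against fixed sequences.

## III. Tracking with the ℓ₁ Norm: Assumptions and Performance

### A. Assumptions

The following assumptions apply to both regularizers.

- **A1. Smoothness:** $\nabla f_k$ is $L$-Lipschitz on $\mathcal X$.
- **A2. Strong convexity:** $f_k$ is $\mu$-strongly convex. We set $\kappa=L/\mu$.
- **A3. Bounded variations:** $\|z_k-z_{k-1}\|\le\sigma$ and $\|e_k\|\le\mu\sigma$ for all $k\geq 1$, where $z_0=0$.

The learner knows $g,\mu,L$ and $\sigma$. Throughout, $0<\sigma\le\sigma_0$ and $K\ge1/\sigma$. The constant $\sigma_0$ and the constants in $O,\Omega,\Theta$ depend only on the dimensions and on $\lambda,\mu,L$. All lower bounds use $e_k=0$, so the rates are the same for any error level $O(\sigma)$.

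Dividing the losses by $(L+\mu)/2$ and renaming $\lambda$, we assume from now on that
$$\mu=1-\rho,\qquad L=1+\rho,\qquad \rho=\frac{\kappa-1}{\kappa+1}.$$
Comparing $\kappa$ with $\kappa_n$ is then the same as comparing $\rho\sqrt n$ with $1$.

Let $s_k=-\nabla f_k(z_k)\in\partial g(z_k)$, and define the *penalty* $P_k(x)=g(x)-\langle s_k,x\rangle$. Since $g$ is a norm, $P_k$ is nonnegative and vanishes at $z_k$. It is also $2\lambda\sqrt n$-Lipschitz. By (A1)–(A2),
$$\tfrac\mu2\|x-z_k\|^2+P_k(x)\le h_k(x)-h_k(z_k)\le\|x-z_k\|^2+P_k(x).\tag{1}$$
For the $\ell_1$ norm, $P_k(x)=0$ whenever every nonzero entry of $x$ has the sign of the corresponding entry of $z_k$.

After round $k$, the learner can compute $\hat s_k=-\tilde\nabla f_k(x_k)$ and $p_k=\operatorname{prox}_g(x_k+\hat s_k)$. The map $x\mapsto x-\nabla f_k(x)$ is $\rho$-Lipschitz and the proximal operator is nonexpansive. Hence, as in [1, Lemma 1],
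$$\|p_k-z_k\|\le\rho\|x_k-z_k\|+\sigma,\qquad \|\hat s_k-s_k\|\le2\|x_k-z_k\|+\sigma.\tag{2}$$

### B. Regret bounds

We first record the performance of IP-OGD. In the present normalization, the range of step sizes below contains the range $\alpha<2\mu/L^2$ used in [1].

**Proposition 1.** *For either regularizer, IP-OGD with $x_1=0$ and $\alpha=1$ has regret $O(K\sigma)$ under (A1)–(A3). For every constant step size $\alpha\in(0,2]$, possibly depending on $\sigma$ and $K$, some fixed admissible sequence forces regret $\Omega(K\sigma)$, uniformly in $\alpha$.*

The upper bound follows from (1), because (2) gives $\|x_k-z_k\|\le2\sigma/(1-\rho)$. The lower bound is proved in Appendix E.

The better algorithms rest on the following test. Lemmas 1–3 are proved in Appendix A.

**Lemma 1.** *If $\xi\ge0$ and $\|q-w\|\le\rho\|w\|+\xi$, then $\|(1-\rho^2)w-q\|\le\rho\|q\|+2\xi$. In particular, every nonzero entry of $q$ satisfies*
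$$(1-\rho^2)\operatorname{sign}([q]_j)\,[w]_j\ge|[q]_j|-\rho\|q\|-2\xi.\tag{3}$$

The largest entry of $q$ in magnitude is at least $\|q\|/\sqrt n$. So when $\rho\sqrt n<1$, a gradient at the origin reveals at least one sign of the minimizer, unless the minimizer is very small. Algorithm 1 applies this observation repeatedly and moves only in coordinates whose signs are known.

Suppose that $\rho\sqrt n\le1$. Let $n_0=n$ if the inequality is strict and $n_0=n-1$ otherwise. Define the positive constants
$$\beta=\frac1{\sqrt{n_0}}-\rho,\quad \epsilon=\frac\beta{100},\quad T=\Big\lceil\Big(\frac{108n}{\epsilon^2}\Big)^2\Big\rceil,\quad N=(n+1)T,\quad H_0=\Big\lceil\frac{9\sqrt nN}{\epsilon^2}\Big\rceil.$$
For an integer $H\ge H_0$, put $R=6H\sigma$, $\xi=\epsilon R$, $\delta=3N\sigma$ and $D=3\sqrt nR$.

> **Algorithm 1: Refinement with certified signs**
>
> **Input:** an estimate $a$, an index set $J$, and signs $\varsigma_j$ for $j\in J$.
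>
> 1. Let $F$ be the set of $x$ supported on $J$ with $\varsigma_j[x]_j\ge0$ and $|[x-a]_j|\le R$ for all $j\in J$.
> 2. Starting anywhere in $F$, play $T$ rounds with $x_{k+1}=\operatorname{proj}_F\big(x_k+(p_k-x_k)/(3\sqrt T)\big)$.
> 3. Let $\bar x$ and $\bar p$ be the averages of $x_k$ and $p_k$ over these rounds, and set $q=\bar p_{J^c}$.
> 4. If $\|q\|\le3\xi/\beta$, return $\bar x$. Otherwise add to $J$ an index $j$ maximizing $|[q]_j|$, set $\varsigma_j=\operatorname{sign}([q]_j)$, and go to step 1.

**Lemma 2.** *Let $z$ be the minimizer in the round preceding a call of Algorithm 1. Suppose that $\|a-z\|\le R$, that $|J^c|\le n_0$, that $\varsigma_j[z]_j>N\sigma$ for $j\in J$, and that $|[a]_j|\le2R$ for $j\notin J$. Then the call lasts at most $N$ rounds, has regret $O(R^2)$ in each, and returns a point within $R/4$ of $z$.*

The learner works in epochs, starting with $a=0$. At the start of an epoch, it sets $J=\{j:|[a]_j|>2R\}$, with the signs of $a$. If $|J^c|\le n_0$, the epoch is one call of Algorithm 1, whose output replaces $a$.

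The remaining case is $\rho\sqrt n=1$ and $J=\emptyset$. Here the learner first obtains one sign by *waiting*. It picks $U\in\{H+1,\dots,2H\}$. Let $q_i$ be the value of $p_k-x_k$ in the $i$th round of the epoch. The learner plays $0$ for $i<U$ and plays the *probe* $5\delta\operatorname{sign}(q_{U-1})$ for $i=U$. A *conflict* occurs at $i\ge2$ if $[q_{i-1}]_j[q_i]_j\le0$ for some $j$. Waiting ends at the first conflict or after round $U$, whichever comes first.

- If there is no conflict, set $q=q_U$.
- If there is a conflict at $i$, let $q$ be a convex combination of $q_{i-1}$ and $q_i$ with a zero entry. If this $q$ has $\|q\|\le3\xi/\beta$, end the epoch with $a=0$.

Unless the epoch has ended, it is completed by calling Algorithm 1 with $J=\{j\}$ and $\varsigma_j=\operatorname{sign}([q]_j)$, where $j$ maximizes $|[q]_j|$.

**Lemma 3.** *Under (A1)–(A3) and for $H_0\le H\le K$, this learner has*

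1. *regret $O(KH^2\sigma^2)$ if $\rho\sqrt n<1$;*
2. *regret $O(K(H^2\sigma^2+\sigma/H))$ if $\rho\sqrt n=1$ and $U=2H$;*
3. *expected regret $O(K(H^2\sigma^2+\sigma/H^2))$ if $\rho\sqrt n=1$, the adversary is oblivious, and $U$ is drawn uniformly and independently in each epoch.*

Above the threshold, small probes no longer suffice. Algorithm 2 maintains a convex set containing the minimizer and plays its center at random times. It applies to both regularizers and every $\rho<1$.

For a nonempty compact convex set $C$, define
$$\omega(C)=\mathbb E_v\max_{x\in C}\langle v,x\rangle,\qquad \operatorname{st}(C)=d\,\mathbb E_v\Big[v\max_{x\in C}\langle v,x\rangle\Big],$$
where $v$ is uniform on the unit sphere. The point $\operatorname{st}(C)$ is the Steiner point, and it belongs to $C$ [14, Sec. 2]. For Algorithm 2, let $H\ge1$ be an integer and set
$$c_1=\frac d{(1-\rho)^2},\qquad R=d(3+2c_1)H\sigma.$$
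Choose $\tau\ge R$ and put $\zeta=2(R+\sqrt n\tau)+\sigma$.

> **Algorithm 2: Thresholding with random probes**
>
> Set $C_1=\sigma\mathcal B$. In each epoch of $H$ rounds, choose one probe round uniformly and independently. In round $k$, let $a_k=\operatorname{st}(C_k)$.
>
> 1. In a probe round, play $a_k$. With $q=p_k-a_k$, let $C_k'=\{z\in C_k:\|(1-\rho^2)(z-a_k)-q\|\le\rho\|q\|+2\sigma\}$.
> 2. In any other round, play $\mathcal T_\tau(a_k)$. With $\hat P_k=g-\langle\hat s_k,\cdot\rangle$, let $C_k'=\{z\in C_k:\hat P_k(z)\le\min_{C_k}\hat P_k+2R\zeta\}$.
> 3. Set $C_{k+1}=C_k'+\sigma\mathcal B$.

**Lemma 4.** *Under (A1)–(A3), Algorithm 2 has the following properties.*

1. *In every round, $\|a_k-z_k\|\le R$ and $\|x_k-z_k\|=O(\tau)$.*
2. *In every epoch, $\sum_k\|a_{k+1}-a_k\|\le2R$.*
3. *In every non-probe round, $P_k(a_{k+1})=O(\tau^2)$.*
4. *Against an oblivious adversary, each probe has expected penalty $O(\tau^2+\sigma)$.*

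The proof is in Appendix B. The next lemma, proved in Appendix C, supplies the lower bounds. Its adversary hides one nearly zero coordinate of the minimizer and penalizes attempts to find it.

**Lemma 5.** *For the $\ell_1$ norm, $\mathcal R_K^{\rm ob}=\Omega(K\sigma^2)$. If $\rho\sqrt n\ge1$, let $\vartheta=1-1/(\rho\sqrt n)$. Then for all integers $2\le H\le K/8$,*
$$\mathcal R_K^{\rm re}=\Omega\Big(K\min\Big\{\frac{\sigma(1+\vartheta H)}{H},\,H^2\sigma^2\Big\}\Big),\qquad \mathcal R_K^{\rm ob}=\Omega\Big(K\min\Big\{\frac{\sigma(1+\vartheta H)}{H^2},\,H^2\sigma^2\Big\}\Big).$$

**Theorem 1.** *Let $g=\lambda\|\cdot\|_1$ on $\mathbb R^n$ with $n\ge2$, and let $\kappa_n=(\sqrt n+1)/(\sqrt n-1)$. Under (A1)–(A3), for $\sigma\le\sigma_0$ and $K\ge1/\sigma$,*
$$\mathcal R_K^{\rm re}=\begin{cases}\Theta(K\sigma^2),&\kappa<\kappa_n,\\ \Theta(K\sigma^{4/3}),&\kappa=\kappa_n,\\ \Theta(K\sigma),&\kappa>\kappa_n,\end{cases}\qquad \mathcal R_K^{\rm ob}=\begin{cases}\Theta(K\sigma^2),&\kappa<\kappa_n,\\ \Theta(K\sigma^{3/2}),&\kappa=\kappa_n,\\ \Theta(K\sigma^{4/3}),&\kappa>\kappa_n.\end{cases}$$

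*Proof.* For $\kappa<\kappa_n$, use Lemma 3 with $H=H_0$ and the first claim of Lemma 5.

For $\kappa=\kappa_n$, we have $\vartheta=0$. Lemmas 3 and 5 match with $H=\lceil\sigma^{-1/3}\rceil$ in the reactive game and with $H=\lceil\sigma^{-1/4}\rceil$ in the oblivious game.

For $\kappa>\kappa_n$, we have $\vartheta>0$. Lemma 5 gives the two lower bounds with $H=\lceil\sigma^{-1/2}\rceil$ and $H=\lceil\sigma^{-1/3}\rceil$, respectively. Proposition 1 gives the reactive upper bound. In the oblivious game, run Algorithm 2 with $\tau=R$. Since $\|a_k-z_k\|\le R$, every entry that survives thresholding has the correct sign, so only probes incur a penalty. By (1) and Lemma 4, the expected regret is $O(K(H^2\sigma^2+\sigma/H))$. Take $H=\lceil\sigma^{-1/3}\rceil$. ∎

Thus, in the game of [1] with an $\ell_1$ regularizer, the order $K\sigma$ is optimal exactly when $\kappa>\kappa_n$. Against an oblivious adversary it is never optimal. For example, if $\sigma=K^{-3/4}$, the worst-case regret of IP-OGD is at least of order $K^{1/4}$, while Algorithm 2 has bounded expected regret for every fixed $\kappa$.

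## IV. Tracking with the Nuclear Norm

A low-rank matrix can rotate continuously, so exact knowledge of signs has no analogue here. Thresholding still reduces the penalty to a term quadratic in the estimation error. The next two lemmas are proved in Appendix D.

**Lemma 6.** *For the nuclear norm, all $A,B\in\mathcal X$ and all $\tau>0$,*
$$P_k(\mathcal T_\tau(A))\le4nP_k(B)+16n\lambda\|A-B\|^2/\tau.$$

**Lemma 7.** *For the nuclear norm with $3\le n\le n'$, $\mathcal R_K^{\rm ob}=\Omega(K\sigma^{4/3})$. If $\kappa>1$, then $\mathcal R_K^{\rm re}=\Omega(K\sigma)$ and $\mathcal R_K^{\rm ob}=\Omega(K\sigma^{6/5})$.*

**Theorem 2.** *Let $g=\lambda\|\cdot\|_\star$ on $\mathbb R^{n\times n'}$ with $3\le n\le n'$. Assume (A1)–(A3), $\sigma\le\sigma_0$ and $K\ge1/\sigma$. If $\kappa=1$, both minimax regrets are $\Theta(K\sigma^{4/3})$. If $\kappa>1$, then*
$$\mathcal R_K^{\rm re}=\Theta(K\sigma),\qquad \mathcal R_K^{\rm ob}=\Theta(K\sigma^{6/5}).$$

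*Proof.* Lemma 7 gives the lower bounds and Proposition 1 gives $\mathcal R_K^{\rm re}=O(K\sigma)$.

For $\kappa=1$, set $p_0=0$ and play $x_k=\mathcal T_\tau(p_{k-1})$. By (2), $\|p_{k-1}-z_k\|\le2\sigma$. Lemma 6 with $B=z_k$ and (1) bound the regret per round by $O(\sigma^2+\tau^2+\sigma^2/\tau)$. Take $\tau=\sigma^{2/3}$.

For $\kappa>1$ and an oblivious adversary, run Algorithm 2. In non-probe rounds, apply Lemma 6 with $A=a_k$ and $B=a_{k+1}$. By Lemma 4, these penalties sum to $O(H\tau^2+R^2/\tau)$ over an epoch. Adding the probe and the squared distances, the expected regret per round is
$$O\big(\tau^2+H\sigma^2/\tau+\sigma/H\big).$$
Take $H=\lceil\sigma^{-1/5}\rceil$ and $\tau=\sigma^{3/5}$. Then $R=O(\sigma^{4/5})$, so $\tau\ge R$ for small $\sigma$. ∎

**Robust subspace tracking:** Theorem 2 also holds for the regularizer $\lambda\|X\|_\star+\lambda'\|\operatorname{vec}(S)\|_1$ on pairs $(X,S)$, which is used in [1]. For the lower bounds, add $\frac12\|S\|^2$ to each loss. For the upper bounds, threshold both blocks at level $\tau$ and enlarge $\zeta$ by a constant factor. The penalty splits into two nonnegative parts. The part for $S$ vanishes after thresholding, because $\tau$ is at least the estimation error.

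Finally, the transitions are caused entirely by the location of the gradient query.

**Proposition 2.** *Suppose that the learner may request its one gradient per round at any point, with all other assumptions unchanged. Then, for every $\kappa$ and both adversaries, the minimax regret is $\Theta(K\sigma^2)$ for the $\ell_1$ norm and $\Theta(K\sigma^{4/3})$ for the nuclear norm.*

*Proof.* Use the queries to run IP-OGD with $\alpha=1$. Its iterates $a_k$ satisfy $\|a_k-z_k\|\le2\sigma/(1-\rho)$. Play $\mathcal T_\tau(a_k)$, with $\tau=2\sigma/(1-\rho)$ for the $\ell_1$ norm and $\tau=\sigma^{2/3}$ for the nuclear norm. The upper bounds follow from (1) and Lemma 6. The first lower bounds in Lemmas 5 and 7 use a fresh random sign in each round, so they hold whatever is revealed about past losses. ∎

These upper bounds also apply in the original game when the losses are quadratics with a known Hessian, since one gradient then determines all others up to the same error.

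## V. Conclusion

For fixed $\ell_1$ and nuclear norm regularizers, we have determined how the minimax dynamic regret depends on the horizon and on a small, known drift. Against a reactive adversary, the order obtained in [1] is optimal precisely above an explicit condition number. Against an oblivious adversary, it can always be improved by a power of the drift.

The constants are not uniform in the dimension or near the thresholds. The algorithms are designed to establish the rates, and we make no claim about their computational efficiency. Sharp dimension dependence and adaptation to an unknown drift are left open.

## Appendix A: Proofs of Lemmas 1–3

*Proof of Lemma 1.* Let $q'$ be the projection of $q$ onto the ball with center $w$ and radius $\rho\|w\|$. Then $\|q-q'\|\le\xi$. Expanding the squares gives
$$\|(1-\rho^2)w-q'\|^2-\rho^2\|q'\|^2=(1-\rho^2)\big(\|q'-w\|^2-\rho^2\|w\|^2\big)\le0.$$
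The triangle inequality now gives the first claim. Looking at the $j$th entry gives (3). ∎

In the rest of this appendix, $\rho\le1/\sqrt n\le1/\sqrt2$. The choice of parameters ensures that
$$N\le H,\qquad 11\sqrt n\,\delta\le\xi\le D,\qquad 3D\delta+6D^2/\sqrt T\le\xi^2.\tag{4}$$
Suppose that $\|q-w\|\le\rho\|w\|+\xi$ and that $q$ has at most $n_0$ nonzero entries. Let $j$ maximize $|[q]_j|$. Then
$$\|q\|\le3\xi/\beta\ \Rightarrow\ \|w\|\le16\xi/\beta,\qquad \|q\|>3\xi/\beta\ \Rightarrow\ \operatorname{sign}([q]_j)[w]_j>\xi.\tag{5}$$
The first implication follows from $\|w\|\le(\|q\|+\xi)/(1-\rho)\le4(\|q\|+\xi)$ and $\beta\le1$. The second follows from (3), since $|[q]_j|-\rho\|q\|\ge\beta\|q\|$.

*Proof of Lemma 2.* Every pass that does not return adds a new index to $J$, and $q=0$ when $J$ is full. There are therefore at most $n+1$ passes, and $\|z_k-z\|\le N\sigma$ throughout. By (2),
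$$\|p_k-z\|\le\rho\|x_k-z\|+\delta.\tag{6}$$

Consider a pass at whose start the hypotheses on $J$ hold. Then $z_J\in F$. Every $x\in F$ has $P_k(x)=0$, because $[z_k]_j$ has sign $\varsigma_j$ for $j\in J$. Each entry of $x-z$ has magnitude at most $3R$, so $\|x-z\|\le D$. By (1), each round has regret $O(R^2)$.

Also, $\|p_k-x_k\|\le3D$. With $\eta=1/(3\sqrt T)$, the usual projection argument [2] gives
$$2\langle p_k-x_k,z_J-x_k\rangle\le\frac{\|x_k-z_J\|^2-\|x_{k+1}-z_J\|^2}{\eta}+9\eta D^2.$$
The average of the right side over the pass is at most $6D^2/\sqrt T$.

Put $w=z_{J^c}$. Squaring (6) and separating the coordinates gives
$$\|(p_k)_J-z_J\|^2+\|(p_k)_{J^c}-w\|^2\le\rho^2\|x_k-z_J\|^2+\rho^2\|w\|^2+3D\delta.$$
The first term on the left is at least $\|x_k-z_J\|^2-2\langle p_k-x_k,z_J-x_k\rangle$. Averaging over the pass and using Jensen's inequality and (4), we obtain
$$(1-\rho^2)\|\bar x-z_J\|^2+\|q-w\|^2\le\rho^2\|w\|^2+\xi^2.\tag{7}$$
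Thus (5) applies. If an index $j$ is added, then $\varsigma_j[z]_j>\xi>N\sigma$, so the hypotheses hold for the next pass. Otherwise $\|w\|\le16\xi/\beta$. Adding $(1-\rho^2)\|w\|^2$ to both sides of (7) then gives
$$\|\bar x-z\|^2\le2(\|w\|^2+\xi^2)\le(25\xi/\beta)^2=(R/4)^2.\qquad∎$$

*Proof of Lemma 3.* We show by induction that each epoch starts with $a$ within $R/2$ of the latest minimizer. An epoch lasts at most $2H+N\le3H$ rounds, so $\|a-z_k\|\le R$ throughout it. The initial signs satisfy $\varsigma_j[z]_j>R>N\sigma$. If there is no waiting, Lemma 2 therefore applies. Its output is within $R/4+N\sigma\le R/2$ of the last minimizer of the epoch.

During waiting, $\|z_k\|\le D$ and $\|x_k\|\le D$. Let $i$ be the last waiting round and $z$ its minimizer. Inequality (6) holds in rounds $i-1$ and $i$.

If there is no conflict, round $i$ is the probe $x=5\delta\varsigma$, where $\varsigma=\operatorname{sign}(q_{i-1})=\operatorname{sign}(q_i)$. Apply (3) to $q=q_i$ and $w=z-x$, with $\delta$ in place of $\xi$. The selected entry satisfies $|[q]_j|\ge\|q\|/\sqrt n=\rho\|q\|$. Hence
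$$\varsigma_j[z]_j\ge5\delta-\frac{2\delta}{1-\rho^2}\ge\delta>N\sigma,$$
and Lemma 2 applies.

If there is a conflict, (6) and (4) show that both $q_{i-1}$ and $q_i$ are within
$$\rho\|z\|+\delta+10\sqrt n\,\delta\le\rho\|z\|+\xi$$
of $z$. The same holds for their convex combination $q$, which has at most $n-1=n_0$ nonzero entries. By (5), either the epoch ends with $\|z\|\le R/4$, or the selected sign satisfies the hypothesis of Lemma 2. This completes the induction.

Apart from the penalties of probes, every round has regret $O(R^2)$. Each probe has penalty $O(\sigma)$, and there are at most $K/H$ probes. This proves claims 1 and 2.

For claim 3, fix the sequence $(f_k,e_k)$, extended beyond $K$ by repetition, and condition on the history before an epoch with waiting. Let $q_i^0$ be the observations that would result from always playing $0$. Let $i^*$ be the index of their first conflict, or $\infty$ if there is none. This index does not depend on $U$, and a probe occurs only if $U\le i^*$.

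Suppose that $U<i^*$, and let $k$ be the probe round. Then $q_U^0=\operatorname{prox}_g(-\nabla f_k(0)-e_k)$ has no zero entry and has the same signs $\varsigma$ as the probe. Thus $\varsigma_j[-\nabla f_k(0)-e_k]_j>\lambda$ for all $j$. By (2), $\varsigma_j[s_k]_j\ge\lambda-3D$. The penalty of the probe is consequently at most $15n\delta D=O(R^2)$.

A larger penalty requires $U=i^*$. This has conditional probability at most $1/H$ and is impossible unless $i^*>H$. At most $K/H+1$ epochs have $i^*>H$. These penalties therefore contribute $O(K\sigma/H^2)$ in expectation. ∎

## Appendix B: Proof of Lemma 4

The definitions give $\omega(C+\sigma\mathcal B)=\omega(C)+\sigma$ and $\operatorname{st}(C+\sigma\mathcal B)=\operatorname{st}(C)$. For nonempty compact convex sets $C'\subseteq C$, they also give
$$\|\operatorname{st}(C)-\operatorname{st}(C')\|\le d\,(\omega(C)-\omega(C')).\tag{8}$$
Taking $C'$ to be a point shows that every point of $C$ is within $d\,\omega(C)$ of $\operatorname{st}(C)$. Note also that $a_{k+1}=\operatorname{st}(C_k')\in C_k'$.

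We prove by induction that $z_k\in C_k$ and that $\omega(C_k)\le2(1+c_1)H\sigma$ at the start of each epoch. Since $\omega$ grows by at most $\sigma$ per round, the second statement gives $C_k\subseteq a_k+R\mathcal B$ throughout that epoch.

In a non-probe round, $\|x_k-z_k\|\le R+\sqrt n\tau$, so $\|\hat s_k-s_k\|\le\zeta$ by (2). Hence $\hat P_k-P_k$ varies by at most $2R\zeta$ over $C_k$. Since $z_k$ minimizes $P_k$, it belongs to $C_k'$. Moreover, every $y\in C_k'$ satisfies
$$P_k(y)\le\hat P_k(y)-\hat P_k(z_k)+2R\zeta\le4R\zeta=O(\tau^2).\tag{9}$$

In a probe round, $z_k\in C_k'$ by (2) and Lemma 1. Put $\Delta_k=\|a_{k+1}-a_k\|$. Since $a_{k+1}\in C_k'$, we have $(1-\rho)\|q\|\le\Delta_k+2\sigma$. The set $C_k'$ lies in a ball of radius $(\rho\|q\|+2\sigma)/(1-\rho^2)$. Using (8) and $d\ge2$,
$$\omega(C_k')\le\frac{\Delta_k+2\sigma}{(1-\rho)^2}\le c_1\big(\omega(C_k)-\omega(C_k')+\sigma\big).$$
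Thus $\omega(C_k')\le\frac{c_1}{1+c_1}(\omega(C_k)+\sigma)$. If an epoch starts with value $\omega$, the next one starts with value at most $\frac{c_1}{1+c_1}\omega+2H\sigma$, which preserves the claimed bound. In both kinds of round, $z_{k+1}\in C_{k+1}$ by (A3). The induction is complete, and claims 1 and 3 follow.

By (8), $\Delta_k\le d(\omega(C_k)-\omega(C_{k+1})+\sigma)$ in every round. Summing over an epoch gives at most $R+dH\sigma\le2R$, which is claim 2.

For claim 4, fix the loss and error sequence, extended beyond $K$ by repetition, and condition on the history before an epoch. Let $a_k^0$ be the centers obtained by running this epoch with no probe. The bounds above, including (9) and claim 2, hold for this run. The actual probe in round $k$ plays $a_k^0$, so its expected penalty is
$$\frac1H\sum_kP_k(a_k^0)\le\frac1H\sum_k\Big(P_k(a_{k+1}^0)+2\lambda\sqrt n\,\|a_{k+1}^0-a_k^0\|\Big)=O(\tau^2+R/H).$$
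Since $R/H=O(\sigma)$, the claim follows. ∎

## Appendix C: Proof of Lemma 5

### A. Preliminaries

Write $\ell_{z,s}(x)=\frac12\|x-z\|^2-\langle s,x\rangle$. This function satisfies (A1)–(A2) for every $\rho$. If $s\in\partial g(z)$, then $z$ minimizes $\ell_{z,s}+g$. These losses therefore let the adversary move the minimizer along any path.

Our adversaries use an initial phase of at most $K/4$ rounds, followed by cycles of at most $2H\le K/4$ rounds each. A new cycle starts whenever at least $2H$ rounds remain, and the last loss is repeated after the final cycle. The cycles cover at least $K/2$ rounds.

Condition on the learner's random seed and on all earlier cycles. Suppose that the expected regret of each cycle is at least $\gamma$ times its expected length. Summing over cycles gives $\mathbb E[\mathbf{Reg}_K]\ge\gamma K/2$, since every round has nonnegative regret. If the sequence is drawn independently of the learner, some fixed realization gives the same lower bound.

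### B. Masked losses

Let $m,z$ be vectors with $b=m-z$ orthogonal to $m$. Suppose that $\varepsilon>0$ and
$$0<\|b\|\le\|z\|/\sqrt2,\qquad \|b\|\le\rho(\|z\|-3\varepsilon).\tag{10}$$
For $s\in\partial g(z)$, we construct an admissible $f$ such that $z$ minimizes $f+g$, while $\nabla f=\nabla\ell_{m,s}$ on $\varepsilon\mathcal B$.

Put $\theta=\|b\|/\|z\|$ and $z_\pm=(z\pm b/\theta)/2$. These two vectors are orthogonal and sum to $z$. Since $\langle b,z\rangle=-\|b\|^2$,
$$\|z_\pm\|^2=(1\mp\theta)\|z\|^2/2\ge\|z\|^2/9.$$
Let $v_\pm=z_\pm/\|z_\pm\|$ and $\theta_\pm=\theta\|z_\pm\|/(\|z_\pm\|-\varepsilon)$. Then $0<\theta_\pm\le\|b\|/(\|z\|-3\varepsilon)\le\rho$. Define
$$f(x)=\ell_{m,s}(x)+\frac{\theta_+}2\big(\langle v_+,x\rangle-\varepsilon\big)_+^2-\frac{\theta_-}2\big(\langle v_-,x\rangle-\varepsilon\big)_+^2.$$
One convex $\rho$-smooth function has been added and another subtracted, so (A1)–(A2) hold. Their gradients vanish on $\varepsilon\mathcal B$. Finally,
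$$\nabla f(z)=z-m-s+\theta(z_+-z_-)=-s,$$
so $z$ minimizes $f+g$.

### C. The lower bounds

For the first claim, take $z_k=\pm\frac\sigma2u_1$ with independent uniform signs, and use the losses $\ell_{z_k,s_k}$ with $s_k\in\partial g(z_k)$. Every action has $\mathbb E\|x_k-z_k\|^2\ge\sigma^2/4$, so (1) applies.

Now let $\rho\sqrt n\ge1$ and $\nu=\sigma/(2\sqrt n)$. For $1\le i\le H$ and $1\le j\le n$, set
$$z^{i,j}=\nu\big((i+1)\mathbf 1-iu_j\big),\qquad \varepsilon_i=\nu(1+\vartheta i)/3.$$
The projection $m_i$ of $z^{i,j}$ onto the span of $\mathbf 1$ does not depend on $j$. Moreover,
$$\|m_i-z^{i,j}\|=\nu i\sqrt{(n-1)/n},\qquad \|z^{i,j}\|\ge\nu(i+1)\sqrt{n-1}.$$
Consequently,
$$\rho\big(\|z^{i,j}\|-3\varepsilon_i\big)\ge\rho\nu\sqrt{n-1}\,(1-\vartheta)i=\|m_i-z^{i,j}\|,$$
and (10) holds. Let $f^{i,j}$ be the resulting masked loss with $s=\lambda\mathbf 1$.

A cycle starts with the minimizer at $0$. The adversary draws $j$ uniformly and uses a *trap time* $I\le H$, specified below.

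- In rounds $i<I$, it uses $f^{i,j}$.
- In round $I$, it uses $\ell_{z,s}$ with $z=\nu(I+1)(\mathbf 1-u_j)$ and $s=\lambda(\mathbf 1-u_j)$.
- In the next $I$ rounds, it returns the minimizer to $0$ in equal steps.

Each step has length at most $2\nu\sqrt n=\sigma$. In the trap round, the penalty of $x$ is at least $\lambda|[x]_j|$.

Condition on the learner's seed and on the earlier cycles. Let $y_1,\dots,y_H$ be the actions that the learner would play against the losses $\ell_{m_i,\lambda\mathbf 1}$. They depend on neither $j$ nor $I$. Let $V$ be the first $i$ with $\|y_i\|>\varepsilon_i$, or $\infty$ if there is none. By the masking property, the actual actions equal $y_i$ for $i\le\min\{V,I\}$. This gives two estimates.

- **(a)** If $I=V$, the penalty in the trap round, averaged over $j$, is at least $\lambda\varepsilon_V/n$.
- **(b)** If $V=\infty$, then $\|y_i-z^{i,j}\|\ge\frac23\nu i$ for $i<I$. The regret of the cycle is then $\Omega(\sigma^2(I-1)^3)$.

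*Reactive adversary.* Let $I$ be the first round whose action has norm greater than $\varepsilon_i$, or $H$ if there is none. Thus $I=\min\{V,H\}$. Since $\varepsilon_i/i$ is decreasing, (a) and (b) show that the expected regret divided by the length $2I$ is $\Omega(\min\{\varepsilon_H/H,\,H^2\sigma^2\})$.

*Oblivious adversary.* Draw $I$ independently of $j$, with $\Pr(I=i)=1/(Z\varepsilon_i)$ and $Z=\sum_{i\le H}1/\varepsilon_i$. Then $\mathbb E[I]\le H^2/(Z\varepsilon_H)$. If $V\le H$, (a) gives expected regret at least $\lambda/(nZ)$. If $V=\infty$, (b) and $\varepsilon_i\le\varepsilon_H$ give $\Omega(\sigma^2H^4/(Z\varepsilon_H))$. The ratio to the expected length is therefore $\Omega(\min\{\varepsilon_H/H^2,\,H^2\sigma^2\})$.

Since $\varepsilon_H=\Theta(\sigma(1+\vartheta H))$, both bounds follow. ∎

## Appendix D: Proofs of Lemmas 6 and 7

*Proof of Lemma 6.* For a matrix $M$, let
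$$\widehat M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}.$$
The matrix $S=s_k/\lambda$ has spectral norm at most one, so $Q=\mathrm{Id}-\widehat S$ satisfies $0\preceq Q\preceq2\,\mathrm{Id}$. A singular triple $(t,v,v')$ of $M$ gives a unit eigenvector $y=(v;v')/\sqrt2$ of $\widehat M$ with eigenvalue $t$. Summing over singular triples,
$$P_k(M)=\lambda\sum t\,y^\top Qy.\tag{11}$$

Fix such a pair $(t,y)$ for $A$, with $t>\tau$. Let $\Pi$ project onto the eigenvectors of $\widehat B$ with eigenvalue at least $t/2$. By (11) for $B$, $\operatorname{tr}(\Pi Q\Pi)\le2P_k(B)/(\lambda t)$. Also,
$$\|A-B\|\ge\|(\widehat B-t\,\mathrm{Id})y\|\ge\tfrac t2\|y-\Pi y\|.$$
Therefore
$$y^\top Qy\le2(\Pi y)^\top Q(\Pi y)+4\|y-\Pi y\|^2\le\frac{4P_k(B)}{\lambda t}+\frac{16\|A-B\|^2}{t^2}.$$
Multiply by $\lambda t$ and sum over the at most $n$ singular values of $A$ exceeding $\tau$. ∎

*Proof of Lemma 7.* We use the conventions of Appendix C-A. All minimizers and subgradients below lie in the upper left $3\times3$ block and are padded with zeros. Let $E$ be the identity of that block. The initial phase moves the minimizer from $0$ to $tu_1u_1^\top$ in $\lceil t/\sigma\rceil$ rounds. For each choice of $t$ below, this is at most $K/4$ when $\sigma$ is small.

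For $a,\theta\in[0,1]$, $r\ge0$ and independent uniform signs $\varsigma_1,\varsigma_2$, let
$$z=t\,v_1v_1^\top+r\,v_2v_2^\top,\qquad v_1=u_1+\varsigma_1au_3,\qquad v_2=u_2+\varsigma_2\theta u_3.\tag{12}$$
Then $[z]_{11}=t$ and $[z]_{22}=r$. Let $w$ be the unit vector along $u_3-\varsigma_1au_1-\varsigma_2\theta u_2$. The block of $z$ is positive semidefinite and $zw=0$. Hence both $\lambda E$ and $s=\lambda(E-ww^\top)$ belong to $\partial g(z)$. We call $\ell_{z,s}$ the *trap loss*.

The matrix $\mathbb E[ww^\top]$ is diagonal, with first two entries at least $a^2/3$ and $\theta^2/3$. Since $\|x\|_\star\ge\sum_l|[x]_{ll}|$, an action $x$ that is independent of the signs has expected trap penalty at least
$$\frac\lambda3\Big(a^2\,|[x]_{11}|+\theta^2\,|[x]_{22}|\Big).\tag{13}$$

*The bound for every $\kappa$.* Take $t=\sigma^{2/3}$, $a=\sigma/(3t)$ and $r=\theta=0$. Use the trap loss in every round, with fresh signs. The two possible minimizers are within $\sigma$ of each other and of $tu_1u_1^\top$. If $|[x_k]_{11}|<t/2$, the squared distance in (1) contributes $\Omega(t^2)$. Otherwise (13) contributes $\Omega(\sigma^2/t)$. Both are $\Omega(\sigma^{4/3})$.

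*The construction for $\kappa>1$.* Fix a smooth function $\psi$ on $\mathcal X$, supported in $\frac12\mathcal B$, with $\psi(0)=1$. Let $\theta\in(0,1/3]$ be a small constant. For $0\le r\le t$, let $z(r)$ be (12) with $a=\theta r/t$, and put $m(r)=tu_1u_1^\top+ru_2u_2^\top$. Expanding (12) gives
$$z(0)=tu_1u_1^\top,\qquad \|m(r)-z(r)\|\le4\theta r,\qquad \|z'(r)\|\le1+2\theta+3\theta^2\le2.$$
For $r>0$, define
$$f^r(x)=\ell_{m(r),\lambda E}(x)+\big\langle m(r)-z(r),\,x-z(r)\big\rangle\,\psi\Big(\frac{x-z(r)}r\Big).$$
The Hessian of the last term has norm at most $C_\psi\|m(r)-z(r)\|/r\le4C_\psi\theta$, where $C_\psi$ depends only on $\psi$. Choosing $\theta\le\rho/(4C_\psi)$ ensures (A1)–(A2). Since $\nabla f^r(z(r))=-\lambda E$, the minimizer is $z(r)$. If $[x]_{22}\le r/2$, then $\|x-z(r)\|\ge r/2$. In that case $\nabla f^r(x)=\nabla\ell_{m(r),\lambda E}(x)$, which does not depend on the signs.

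Let $r_i=i\sigma/2$, and suppose that $r_H\le t$. Each cycle draws fresh signs and uses $f^{r_i}$ in rounds $i<I$. It uses the trap loss at $z(r_I)$ in round $I$, and returns along the same path to $z(0)$ in $I$ more rounds. The bound on $z'$ gives (A3).

Condition on the learner's seed and the earlier cycles. Let $y_i$ be its actions against the losses $\ell_{m(r_i),\lambda E}$. Let $V$ be the first $i\le H$ with $[y_i]_{22}>r_i/2$, or $\infty$ if there is none. The actual actions again equal $y_i$ for $i\le\min\{V,I\}$.

*Reactive adversary.* Take $H=\lceil\sigma^{-1/2}\rceil$, $t=H\sigma$ and $I=\min\{V,H\}$. If $V\le H$, (13) gives expected regret $\Omega(\sigma I)$. Otherwise $\|y_i-z(r_i)\|\ge r_i/2$ for all $i\le H$, and the regret is $\Omega(\sigma^2H^3)=\Omega(\sigma I)$. The cycle has length $2I$, so $\mathcal R_K^{\rm re}=\Omega(K\sigma)$.

*Oblivious adversary.* Take $H=3\lceil\sigma^{-1/5}\rceil$ and $t=\sigma^{3/5}$. Draw $I$ independently of the signs, with $\Pr(I=i)=1/(Zi)$ and $Z=\sum_{i\le H}1/i$. The expected length of a cycle is $2H/Z$. If $V\le H$, the event $I=V$ and (13) give expected regret $\Omega(\sigma/Z)$.

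Suppose that $V=\infty$. For each of the $H/3$ indices $H/3<i\le2H/3$,
$$\Pr(I=i)\ge\frac1{ZH},\qquad \Pr(I\ge i)\ge\frac1{3Z}.$$
If $|[y_i]_{11}|<t/2$, the squared distance in round $i$ contributes $\Omega(t^2/Z)$ to the expected regret. Otherwise, (13) with $a=\theta r_i/t$ contributes $\Omega(H\sigma^2/(tZ))$. Sum over these indices. In all cases, the expected regret divided by the expected length is
$$\Omega\Big(\min\Big\{\frac\sigma H,\ t^2,\ \frac{H\sigma^2}t\Big\}\Big)=\Omega(\sigma^{6/5}).\qquad∎$$

## Appendix E: Proof of the Lower Bound in Proposition 1

Use losses $\ell_{z,s}$ with $z$ and $s$ supported on the first entry. The iterates are then supported on that entry, and we identify them with scalars. For $0<\alpha\le1$, $x_k,z_k\ge0$ and $s_k=\lambda$, the update is $x_{k+1}=(1-\alpha)x_k+\alpha z_k$.

Let $\alpha\le1$ and $H=\lceil1/\alpha\rceil$, and suppose first that $2H\le K$. Repeat a cycle with minimizers
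$$\sigma,\ 2\sigma,\ \dots,\ H\sigma,\ (H-1)\sigma,\ \dots,\ \sigma,\ 0,$$
taking $s_k=0$ in its last round and $s_k=\lambda$ otherwise. The iterates remain nonnegative. The action in the last round is at least
$$\sigma\sum_{i=1}^Hi\alpha(1-\alpha)^{i-1}=\frac\sigma\alpha\Big(1-(1-\alpha)^H(1+\alpha H)\Big)\ge\frac\sigma\alpha\Big(1-\frac2e\Big)\ge\frac{H\sigma}8.$$
Each cycle of $2H$ rounds therefore incurs a penalty of at least $\lambda H\sigma/8$.

If $\alpha\le1$ and $2H>K$, then $\alpha<4/K$. Take $z_k=k\sigma$ and $s_k=\lambda$. Then $z_k-x_k\ge(1-\alpha)^Kk\sigma=\Omega(k\sigma)$. The regret is $\Omega(K^3\sigma^2)$, which is $\Omega(K\sigma)$ because $K\ge1/\sigma$.

If $1<\alpha\le2$, alternate between $(z,s)=(\sigma,\lambda)$ and $(0,0)$. For $\sigma\le\lambda$, the actions alternate between $0$ and $\alpha\sigma$. Every second round has penalty at least $\lambda\sigma$. ∎
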